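# Functional FOBI with infinitely many sources: a smoothness threshold for Fisher consistency

Claude

*Autonomous unpublished manuscript*

**Summary.** Functional fourth-order blind identification (FOBI) works on the first $k$ principal components of a random function. It is known to be Fisher consistent when all the mixing takes place among these components. We ask what it returns as $k\to\infty$ when infinitely many sources, with bounded kurtoses, are mixed. Distinct kurtoses no longer suffice: a source whose kurtosis is far from all the others can be asymptotically uncorrelated with every FOBI component. Nevertheless, for almost every value of its kurtosis, each source is recovered along a set of truncation levels of density one. Recovery along all levels is guaranteed for almost every kurtosis if and only if the covariance eigenvalues satisfy $\sum k^2\lambda_k<\infty$. This condition holds for curves with a square-integrable derivative and fails for the Brownian covariance. We also give the exact criterion for the exceptional kurtoses to have Hausdorff measure zero, and prove consistency of the sample procedure with growing $k$.

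*Keywords*: Fisher consistency, FOBI operator, Functional independent component analysis, Hausdorff dimension, Spectral pollution, Truncation level

## 1. Introduction

Independent component analysis (ICA) seeks the independent sources behind an observed linear mixture. Its simplest method, fourth-order blind identification (FOBI, Cardoso, 1989), standardises the data and diagonalises a matrix of fourth moments. For random vectors, it recovers every source whose kurtosis is shared by no other (Miettinen et al., 2015).

Li et al. (2015) carried both the model and the method over to a random function $X$. Their general model asks that $\Gamma X$ have independent coordinates for some bounded operator $\Gamma$. As $X$ cannot be fully standardised, their method standardises its first $k$ principal components only. They prove Fisher consistency under a submodel of order $k$, in which $\Gamma$ acts within the first $k$ principal directions and leaves the others alone.

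That submodel makes each mixed source an exact combination of finitely many principal scores, a property that an arbitrarily small change in the mixing can destroy. In this paper we keep the general model and ask whether the same method finds the sources as $k\to\infty$. One would expect it to, since each source is approximated arbitrarily well by the first $k$ scores. With $\lambda_1\ge\lambda_2\ge\cdots$ the covariance eigenvalues, the answer has four parts.

(i) The method can miss a source at all large $k$, even though the kurtoses are distinct and $\Gamma$ has a bounded inverse (Theorem 4.1).

(ii) For almost every value of its kurtosis, a source is recovered along a set of levels $k$ of density one. No condition on the $\lambda_k$ is needed (Theorem 3.1).

(iii) If $\sum k^2\lambda_k<\infty$, no levels need be left out in (ii). For every covariance operator violating this condition, there is a model in which recovery fails for a whole interval of kurtoses (Theorem 5.1).

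(iv) If $\lambda_k\asymp k^{-\alpha}$, the largest possible Hausdorff dimension of the set of exceptional kurtoses is $\min\{1,4/(\alpha+1)\}$ (Theorem 5.3).

The reason is that truncation creates eigenvalues of the FOBI operator that belong to no source. If these come very close to the kurtosis of a source, that source is shared out among their eigenvectors. As $k$ varies, this becomes a problem of the same type as the approximation of a real number by fractions with denominator $k$.

Among earlier work, Gutch and Theis (2012) study identifiability with infinitely many sources. Virta et al. (2020) treat vector-valued functions, again with the dependence confined to finitely many principal directions. Peña et al. (2014) and Vidal et al. (2025) study kurtosis operators, penalised in the latter case, with a view to classification. Artoni et al. (2018) report empirically that discarding as little as 1% of the variance can damage a subsequent ICA. We know of no earlier result deciding whether truncated FOBI recovers the sources of the general model.

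Spurious eigenvalues of truncated operators are known in numerical analysis as *spectral pollution* (Pokrzywa, 1979; Levitin and Shargorodsky, 2004). Error bounds for the approximate eigenvectors, such as those of Nakatsukasa (2020), require eigenvalue gaps that are not available here. Boulton et al. (2012) give an example in which a true eigenvector splits between two approximate ones. We borrow the idea of averaging over a rank-one parameter from Simon and Wolff (1986), and that of measuring exceptional parameters by Hausdorff dimension from del Rio et al. (1996). The lower bound in (iv) uses the mass transference principle of Beresnevich and Velani (2006).

Section 2 expresses the FOBI operator in terms of the sources. Section 3 establishes (ii), Section 4 establishes (i), and Section 5 contains (iii) and (iv). The sample procedure is treated in Section 6, and Section 7 discusses limitations. Proofs are in the Appendix.

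## 2. The FOBI operator under the general model

Let $\mathscr H$ be an infinite-dimensional separable real Hilbert space of functions. Let $X$ be a random element of $\mathscr H$ with $EX=0$ and $E\|X\|_{\mathscr H}^2<\infty$. Every covariance operator in this paper has the form
$$\Sigma=\sum_{i\ge1}\lambda_i(f_i\otimes f_i),\qquad \lambda_1\ge\lambda_2\ge\cdots>0,\qquad \sum_i\lambda_i<\infty,$$
where $\{f_i\}$ is a fixed orthonormal basis (ONB).

**Definition 2.1** *We write $X\sim\mathrm{FICM}(\Gamma)$ if $\Gamma$ is a bounded injective operator on $\mathscr H$ and the variables $\langle\Gamma X,f_j\rangle_{\mathscr H}$, $j\ge1$, are independent and non-degenerate. Their standardised versions $Z_j$ are the sources, and $(\Sigma,\{f_i\},\Gamma)$ is the design.*

This is Definition 3.1 of Li et al. (2015), with injectivity and non-degeneracy added to exclude cases such as $\Gamma=0$. It is assumed throughout. We also assume that the excess kurtoses $\kappa_j=EZ_j^4-3$, called kurtoses from now on, are bounded, and we let $M\ge2$ be a bound for the $|\kappa_j|$.

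Each source has the form $Z_j=\langle X,g_j\rangle_{\mathscr H}$ with $g_j\propto\Gamma^*f_j$. Let $\mathscr L$ be the closure of $\{\langle X,f\rangle_{\mathscr H}:f\in\mathscr H\}$ in $L^2(P)$, with inner product $\langle U,V\rangle=E(UV)$. The scores $\xi_i=\lambda_i^{-1/2}\langle X,f_i\rangle_{\mathscr H}$ form an ONB of $\mathscr L$. So do the sources, because injectivity of $\Gamma$ makes the span of the $g_j$ dense. Hence $X=\sum_jZ_j\Sigma g_j$.

Substituting other independent standardised variables in this series leaves the design unchanged. *The kurtoses can therefore be varied freely while the design is held fixed.*

Let $P_k$ be the projection onto $\mathscr L_k=\mathrm{span}(\xi_1,\dots,\xi_k)$. The share of the variance of $Z_j$ lost by truncation is
$$\epsilon_{jk}=\|Z_j-P_kZ_j\|^2=\sum_{i>k}\lambda_i\langle g_j,f_i\rangle_{\mathscr H}^2. \tag{1}$$

For $\theta\in\{0,1\}$, define
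$$W_{k,\theta}=\sum_{i\le k}\lambda_i^{-1/2}(f_i\otimes f_i)+\theta\sum_{i>k}f_i\otimes f_i,\qquad F_k=E\big[\|W_{k,\theta}X\|_{\mathscr H}^2\,(W_{k,0}X\otimes W_{k,0}X)\big]. \tag{2}$$
With $\theta=1$, $F_k$ is the operator diagonalised in Theorem 5.3 of Li et al. (2015). With $\theta=0$, it is the classical FOBI matrix of the first $k$ scores. We fix either value.

If $h_1,\dots,h_k$ are orthonormal eigenfunctions of $F_k$ in $\mathrm{span}(f_1,\dots,f_k)$, the *FOBI components* at level $k$ are $Y_{ik}=\langle W_{k,0}X,h_i\rangle_{\mathscr H}$. The loss for the $j$th source is
$$\ell_{jk}=1-\max_{i\le k}\mathrm{corr}^2(Y_{ik},Z_j).$$
When eigenvalues of $F_k$ are tied, our statements hold for every choice of the $h_i$.

**Lemma 2.2** *Let*
$$w_{jk}=\|P_kZ_j\|^2+\theta\sum_{i>k}\lambda_i\langle Z_j,\xi_i\rangle^2,\qquad D_k=\sum_j\kappa_jw_{jk}(Z_j\otimes Z_j), \tag{3}$$
*and let $K_k$ be the restriction of $P_kD_k$ to $\mathscr L_k$. Under the identification $f_i\leftrightarrow\xi_i$, $i\le k$, the operator $F_k$ becomes $K_k+(k+2+\theta\sum_{i>k}\lambda_i)I$. Thus the FOBI components form an eigenbasis of $K_k$. Moreover, $P_kD_kP_k$ converges strongly to $\sum_j\kappa_j(Z_j\otimes Z_j)$.*

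The limit has the sources as eigenvectors, but strong convergence does not imply convergence of eigenvectors. For example, let $\theta=0$, $\xi_k=(Z_k+Z_{k+1})/\sqrt2$ and $\xi_{k+1}=(Z_k-Z_{k+1})/\sqrt2$. Then $\xi_k$ is an eigenvector of $K_k$ with the spurious eigenvalue $(\kappa_k+\kappa_{k+1})/4$, which may well equal $\kappa_1$.

The usual localisation of spectral pollution (Pokrzywa, 1979) adapts to the weights in (3), and identifies the sources that are never at risk.

**Proposition 2.3** *Suppose that $\kappa_j$ differs from all other kurtoses and lies outside the interval*
$$I_\infty=\big[\min(0,\liminf_l\kappa_l),\ \max(0,\limsup_l\kappa_l)\big].$$
*Then $\ell_{jk}=O(\epsilon_{jk})$ as $k\to\infty$.*

The difficulty therefore lies with kurtoses inside $I_\infty$, where there may be no eigenvalue gap to rely on.

## 3. Fisher consistency for almost every kurtosis

Below, "for almost every $\kappa_j$" refers to Lebesgue measure on $[-2,\infty)$, with the design and all other kurtoses held fixed.

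**Theorem 3.1** *For every design, every $j$ and almost every $\kappa_j$, we have $\sum_k\ell_{jk}/k<\infty$. Consequently, $\ell_{jk}\to0$ along a set of integers of natural density one.*

The other kurtoses are arbitrary apart from being bounded. They may be tied, or dense in an interval around $\kappa_j$. Randomising all kurtoses gives a statement about all sources at once.

**Corollary 3.2** *Fix a design, and draw the kurtoses independently from absolutely continuous distributions on $[-2,M]$. With probability one:*

*(a) there is a single set of density one along which $\ell_{jk}\to0$ for every $j$;*

*(b) the $L^2(P)$ limit points, as $k\to\infty$, of the variables $\pm Y_{ik}$ are exactly the variables $\pm Z_j$.*

The main step is the following bound on the set of kurtoses that are unfavourable at one level.

**Lemma 3.3** *Fix the design and the $\kappa_l$, $l\ne j$. Let $k\ge2$ satisfy $\lambda_{k+1}\le1$ and $\epsilon_{jk}\le1/2$. For $0<\delta<1$ and $\gamma>0$, there is a union of at most $k-1$ intervals, of total length at most*
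$$32M(k\epsilon_{jk}/\delta)^{1/2}+16k\gamma,$$
*with the following property. Whenever $\kappa_j$ lies outside this union, $K_k$ has a unit eigenvector $Y$ with $\langle Y,Z_j\rangle^2\ge1-\epsilon_{jk}-\delta$, whose eigenvalue is simple and at distance at least $\gamma$ from the others.*

The bound involves $k\epsilon_{jk}$, so $\epsilon_{jk}\to0$ would not be enough for this argument. The model supplies the missing factor: boundedness of $\Gamma$ gives $\epsilon_{jk}=o(\lambda_k)$ through (1), and finiteness of the total variance gives $k\lambda_k\to0$.

## 4. Failure under distinct kurtoses

Call a model *separated* if $\Gamma$ has a bounded inverse and $\kappa_2,\kappa_3,\dots$ are distinct members of $[-2,0]\cup[4,9]$. If $\kappa_1\in[1,2]$ in such a model, all kurtoses are distinct and $\kappa_1$ is at distance at least one from the rest.

**Theorem 4.1** *Let $\Sigma$ satisfy $\inf_k\lambda_{2k}/\lambda_k>0$. There is a separated model with covariance operator $\Sigma$ and $\kappa_1=1$ in which $\ell_{1k}\to1$.*

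Thus the Fisher consistency theorem of Li et al. (2015) does not extend to the general model under distinctness alone, and the null set in Theorem 3.1 cannot be removed. The result covers $\lambda_k\asymp k^{-\alpha}$ for every $\alpha>1$. In these examples the FOBI components jointly determine $Z_1$ almost perfectly, while each of them is asymptotically uncorrelated with it.

The mechanism is a weak coupling between the source and a cluster of equally spaced spurious eigenvalues, a configuration familiar from Bixon and Jortner (1968). We need a version that tolerates errors and further, distant eigenvalues.

**Lemma 4.2** *Let $K$ be self-adjoint and $v,S_1,\dots,S_N$ orthonormal. Let $2\le L\le N$, $\beta>0$ and $R=\beta L^{3/4}$. Suppose that, for real numbers $t,\mu_i$ and for $\nu_i\in[1/2,3]$,*
$$\Big\|Kv-tv-\beta\sum_i\nu_iS_i\Big\|\le C_0\beta L^{1/2},\qquad \|KS_i-\mu_iS_i-\beta\nu_iv\|\le\eta\quad(i\le N).$$
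*Suppose also that $L$ of the $\mu_i$ run in equal steps from $z-2R$ to $z+2R$, where $|t-z|\le R$, and that the others satisfy $|t-\mu_i|\ge NR/2$. Then every unit eigenvector $Y$ of $K$ satisfies*
$$|\langle Y,v\rangle|\le C(L^{-1/4}+\eta/\beta),$$
*where $C$ depends only on $C_0$.*

## 5. The smoothness threshold

Theorem 3.1 leaves out some truncation levels. Our main result says exactly when this can be avoided.

**Theorem 5.1** *Let $\Sigma$ be any covariance operator.*

*(a) If $\sum_kk^2\lambda_k<\infty$, then for every design with covariance operator $\Sigma$, every $j$ and almost every $\kappa_j$, we have $\sum_k\ell_{jk}<\infty$. In particular, $\ell_{jk}\to0$.*

*(b) If $\sum_kk^2\lambda_k=\infty$, there is a separated model with covariance operator $\Sigma$ in which $\limsup_k\ell_{1k}=1$ for every $\kappa_1\in[1,2]$.*

In (b), one design and one sequence $\kappa_2,\kappa_3,\dots$ serve for all $\kappa_1\in[1,2]$. By Theorem 3.1, for almost all these values the source is found at most levels and lost at infinitely many others. A source can therefore disappear when $k$ is increased.

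The series in Theorem 5.1 corresponds to one derivative.

**Corollary 5.2** *Let $\mathscr H=L^2[0,1]$. Case (a) applies whenever $X$ has absolutely continuous paths with $E\|X'\|_{\mathscr H}^2<\infty$. Case (b) applies to the covariance operator of Brownian motion.*

Further smoothness makes the exceptional set thinner. Let $\mathscr E_j$ be the set of values of $\kappa_j$ for which $\ell_{jk}\not\to0$, and let $\mathcal M^s$ denote $s$-dimensional Hausdorff measure.

**Theorem 5.3** *Let $0<s<1$, and consider the series*
$$\sum_k\big(k^2\lambda_k^s\big)^{1/(2-s)}. \tag{4}$$

*(a) If it converges, then $\mathcal M^s(\mathscr E_j)=0$ for every $j$, in every model with covariance operator $\Sigma$.*

*(b) If it diverges, then $\mathcal M^s(\mathscr E_1\cap[1,2])=\infty$ in some separated model with covariance operator $\Sigma$.*

When $\lambda_k\asymp k^{-\alpha}$, the series (4) converges exactly when $s>4/(\alpha+1)$. Together with Theorem 5.1, this shows that the maximal Hausdorff dimension of $\mathscr E_j$ is $\min\{1,4/(\alpha+1)\}$.

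These results have the form of the theorems of Khintchine and Jarník in Diophantine approximation. Informally, level $k$ contributes about $k$ spurious eigenvalues, as the denominator $k$ contributes $k$ fractions. In the worst case, each spoils an interval of length about $(\epsilon_{jk}/k)^{1/2}$.

## 6. Estimation

Let $X_1,\dots,X_n$ be fully observed independent copies of $X$. Define $\hat W_{k,\theta}$ and $\hat F_k$ as in (2), using the sample covariance operator and the empirical distribution of the centred curves. The eigenfunctions $\hat h_1,\dots,\hat h_k$ of $\hat F_k$ in the sample principal subspace give the weight functions $\hat g_i=\hat W_{k,0}\hat h_i$. Put
$$\hat\ell_{jk}=1-\max_{i\le k}\mathrm{corr}^2(\langle X,\hat g_i\rangle_{\mathscr H},Z_j),$$
where the correlation is taken over a new curve $X$, given the sample. Write $d_k=\lambda_k-\lambda_{k+1}$.

**Theorem 6.1** *For every design, every $j$ and almost every $\kappa_j$, there is a set $\mathscr K$ of density one with the following property. If $\sup_lEZ_l^8<\infty$, and $k=k_n\in\mathscr K$ satisfies $k\to\infty$, $d_k>0$ and*
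$$\frac{k^8}{n\lambda_kd_k^2}\to0, \tag{5}$$
*then $\hat\ell_{jk}\to0$ in probability. If $\sum k^2\lambda_k<\infty$, one may take $\mathscr K=\mathbb N$.*

No separation of the kurtoses is assumed, since Lemma 3.3 provides the necessary eigenvalue gap for $F_k$.

A large sample does not repair an unfavourable level. For fixed $k$ with $d_k>0$, the operator $\hat F_k$ converges to $F_k$, and the bounds behind Theorems 4.1 and 5.1(b) apply to every eigenvector of $K_k$.

## 7. Concluding remarks

The finite-order assumption can be removed from functional FOBI, at the price of a null set of kurtoses and, for rough curves, a set of truncation levels of density zero. The proportion of variance explained is not by itself a safe guide to $k$. Corollary 3.2 suggests running the procedure over a range of levels and retaining the components that persist.

Three limitations should be noted. The counterexamples are constructed, so the thresholds are sharp over all designs with a given covariance operator, and we do not claim that a typical rough design fails. Boundedness of the kurtoses is used throughout. Finally, condition (5) is only sufficient, and we have not sought the fastest admissible growth of $k$.

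## A. Appendix

The letter $C$ denotes constants that may change from line to line. For vectors, $O(\cdot)$ refers to the norm.

**Proof of Lemma 2.2:** For finite combinations $Y,U,V$ of the sources, independence gives
$$E(Y^2UV)=\|Y\|^2\langle U,V\rangle+2\langle Y,U\rangle\langle Y,V\rangle+\sum_j\kappa_j\langle Y,Z_j\rangle^2\langle U,Z_j\rangle\langle V,Z_j\rangle.$$
In particular $EY^4\le(3+M)\|Y\|^4$, so the identity extends to $\mathscr L$ by continuity. Now $\|W_{k,\theta}X\|_{\mathscr H}^2=\sum_{i\le k}\xi_i^2+\theta\sum_{i>k}\lambda_i\xi_i^2$. Taking $Y=\xi_i$ and summing gives, for $U,V\in\mathscr L_k$,
$$E\big(\|W_{k,\theta}X\|_{\mathscr H}^2UV\big)=\Big(k+2+\theta\sum_{i>k}\lambda_i\Big)\langle U,V\rangle+\langle U,D_kV\rangle.$$
This is the first assertion. Strong convergence follows because $P_k\to I$ strongly, $w_{jk}\to1$ for each $j$, and $0\le w_{jk}\le1$ once $\lambda_{k+1}\le1$. $\square$

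**Lemma A.1** *Let $k$ be as in Lemma 3.3, $\epsilon=\epsilon_{jk}$ and $v=P_kZ_j/\|P_kZ_j\|$. In a suitable ONB of $\mathscr L_k$ starting with $v$,*
$$K_k=\begin{pmatrix}c\kappa_j+a_0&b^{\mathsf T}\\ b&\mathrm{diag}(\mu_1,\dots,\mu_{k-1})\end{pmatrix},$$
*where $(1-\epsilon)^2\le c\le1$, $|a_0|\le M\epsilon$ and $\|b\|\le M\epsilon^{1/2}$. The $\mu_i$ are the eigenvalues of the compression of $D_k$ to $\mathscr L_k\cap Z_j^\perp$. None of $c,a_0,b,\mu_i$ depends on $\kappa_j$.*

**Proof:** Let $D'$ be $D_k$ without its $j$th term. On $\mathscr L_k$ we have $K_k=c\kappa_j(v\otimes v)+P_kD'$, with $c=w_{jk}(1-\epsilon)$. Here $\|D'\|\le M$ and $D'Z_j=0$. The component of $v$ orthogonal to $Z_j$ has norm $\epsilon^{1/2}$, so $\|D'v\|\le M\epsilon^{1/2}$ and $|\langle v,D'v\rangle|\le M\epsilon$. It remains to diagonalise the compression of $D'$ to $\mathscr L_k\cap v^\perp=\mathscr L_k\cap Z_j^\perp$. $\square$

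**Proof of Proposition 2.3:** We first show that the $\mu_i$ stay away from $\kappa_j$ for large $k$. Let $\Pi_k$ project onto $\mathscr L_k\cap Z_j^\perp$. Suppose that, along a subsequence, unit vectors $Y_k$ in this space satisfy $\Pi_kD_kY_k=x_kY_k$ with $x_k\to\kappa_j$. For $l\ne j$ we have $\Pi_kZ_l\to Z_l$, and therefore
$$x_k\langle Y_k,Z_l\rangle=\langle Y_k,D_k\Pi_kZ_l\rangle=\kappa_l\langle Y_k,Z_l\rangle+o(1).$$
As $\kappa_l\ne\kappa_j$, it follows that $\langle Y_k,Z_l\rangle\to0$ for every $l$. Since $x_k=\sum_l\kappa_lw_{lk}\langle Y_k,Z_l\rangle^2$ with $w_{lk}\in[0,1]$, the limit of $x_k$ lies in $I_\infty$. This is a contradiction.

By Lemma A.1, $K_k$ is thus within $M\epsilon_{jk}^{1/2}$ of an operator that has $v$ as an eigenvector, with an eigenvalue gap bounded below. The $\sin\theta$ theorem of Davis and Kahan (1970) gives a simple eigenvalue whose unit eigenvector satisfies $1-\langle Y,v\rangle^2=O(\epsilon_{jk})$. Finally, $\langle Y,Z_j\rangle^2=(1-\epsilon_{jk})\langle Y,v\rangle^2$. $\square$

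**Proof of Lemma 3.3:** Use Lemma A.1 and write $a=c\kappa_j+a_0$. For $x\notin\{\mu_i\}$, put
$$\Phi(x)=x-\sum_i\frac{b_i^2}{x-\mu_i},\qquad \Psi(x)=\sum_i\frac{b_i^2}{(x-\mu_i)^2}.$$
Let $G=\{x:\min_i|x-\mu_i|\ge\gamma,\ \Psi(x)\le\delta\}$.

Suppose that $a=\Phi(x)$ for some $x\in G$. The vector with coordinates $1$ and $b_i/(x-\mu_i)$ is then an eigenvector with eigenvalue $x$. After normalisation, its squared inner product with $Z_j$ is $(1-\epsilon)/\{1+\Psi(x)\}\ge1-\epsilon-\delta$. By Cauchy interlacing, some $\mu_i$ lies weakly between $x$ and any other eigenvalue, counted with multiplicity. So $x$ is simple, with gap at least $\gamma$. It therefore suffices to cover the complement of $\Phi(G)$.

The function $\Psi$ is convex on each interval cut out by the $\mu_i$, so $G$ meets each such interval in an interval. Also $G$ contains all $x$ with $|x|$ large. Hence $G^c$ consists of at most $k-1$ bounded open intervals.

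To bound their length, let $\|b\|_1=\sum_i|b_i|$. Remove around each $\mu_i$ an interval of radius $\max(\gamma,|b_i|\delta^{-1/2})$. The length removed is at most $2k\gamma+2\|b\|_1\delta^{-1/2}$, and the integral of $\Psi$ over the remainder is at most $2\|b\|_1\delta^{1/2}$. Markov's inequality gives
$$|G^c|\le2k\gamma+4\|b\|_1\delta^{-1/2}.$$

For $x,y\in G$, the Cauchy–Schwarz inequality yields
$$|\Phi(y)-\Phi(x)|=|y-x|\,\Big|1+\sum_i\frac{b_i^2}{(x-\mu_i)(y-\mu_i)}\Big|\le2|y-x|.$$
Extend $\Phi|_G$ linearly across the components of $G^c$. The extension is continuous and tends to $\pm\infty$ at $\pm\infty$, so it is onto. The complement of $\Phi(G)$ thus lies in the image of $G^c$, which is a union of at most $k-1$ intervals of total length at most $2|G^c|$.

Passing from $a$ to $\kappa_j$ multiplies lengths by $1/c\le4$. As $\|b\|_1\le M(k\epsilon)^{1/2}$, the result follows. $\square$

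**Lemma A.2** *Let $0<s\le1$, $p=2/(2-s)$ and $a>-1$. Then*
$$\sum_kk^a\epsilon_{jk}^{s/2}\le C\|g_j\|_{\mathscr H}^s\Big\{\sum_{r\ge0}\big(2^{r(a+1)}\lambda_{2^r}^{s/2}\big)^p\Big\}^{1/p}.$$

**Proof:** Let $u_r=\sum_{2^r\le i<2^{r+1}}\langle g_j,f_i\rangle_{\mathscr H}^2$. For $2^r\le k<2^{r+1}$, equation (1) and subadditivity give $\epsilon_{jk}^{s/2}\le\sum_{r'\ge r}(\lambda_{2^{r'}}u_{r'})^{s/2}$. Exchanging sums bounds the left-hand side by $C\sum_r2^{r(a+1)}\lambda_{2^r}^{s/2}u_r^{s/2}$. Now apply Hölder's inequality with exponents $p$ and $2/s$. $\square$

**Proof of Theorem 3.1:** Define $\ell^*_{jk}$ like $\ell_{jk}$, but using only eigenvectors whose eigenvalue is simple and at distance at least $k^{-5/2}$ from the others. Set $\ell^*_{jk}=1$ if there are none. Then $\ell_{jk}\le\ell^*_{jk}$, and $\ell^*_{jk}$ is a Borel function of the matrix $K_k$.

Lemma 3.3 with $\gamma=k^{-5/2}$ bounds the measure of $\{\kappa_j:\ell^*_{jk}>\epsilon_{jk}+\delta\}$. Integrating over $\delta\in(0,1)$ gives, for large $k$,
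$$\int_{-2}^M\ell^*_{jk}\,d\kappa_j\le(M+2)\epsilon_{jk}+64M(k\epsilon_{jk})^{1/2}+16k^{-3/2}. \tag{6}$$
Since $\sum_r2^r\lambda_{2^r}<\infty$, Lemma A.2 with $s=1$ and $a=-1/2$ shows that (6), divided by $k$, is summable. As $M$ can be arbitrarily large, $\sum_k\ell^*_{jk}/k<\infty$ for almost every $\kappa_j$.

By Kronecker's lemma, the Cesàro means of $\ell^*_{jk}$ then tend to zero. A bounded non-negative sequence with this property tends to zero along a set of density one. $\square$

**Proof of Corollary 3.2:** The matrix $K_k$ is a measurable function of the kurtosis sequence. By Fubini's theorem and the preceding proof, almost surely the Cesàro means of $\ell^*_{jk}$ tend to zero for all $j$. The same then holds for $\sum_j2^{-j}\ell^*_{jk}$. This proves (a), and shows that each $\pm Z_j$ is a limit point.

Conversely, suppose that unit eigenvectors of $K_k$ converge to $Y$ along a subsequence. Their eigenvalues are bounded, so Lemma 2.2 makes $Y$ a unit eigenvector of $\sum_j\kappa_j(Z_j\otimes Z_j)$. The kurtoses are almost surely distinct, and hence $Y=\pm Z_j$ for some $j$. $\square$

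**Proof of Lemma 4.2:** Let $KY=xY$, and call the $L$ equally spaced values the cluster. If $|x-t|\le R$, some $\mu_i$ in the cluster satisfies $|x-\mu_i|\le4\beta L^{-1/4}$. Taking the inner product of the relation for $KS_i$ with $Y$ gives
$$\beta\nu_i|\langle Y,v\rangle|\le|x-\mu_i|+\eta,$$
as required.

Suppose now that $|x-t|>R$. For $i$ outside the cluster, let $c_i=\beta\nu_i/(t-\mu_i)$, so that $\sum|c_i|\le6L^{-3/4}$. Put $\tilde v=v+\sum c_iS_i$. In $(K-t)\tilde v$, the terms $\beta\nu_iS_i$ from outside the cluster cancel, leaving
$$\|(K-t)\tilde v\|\le(C_0+3)\beta L^{1/2}+(3\beta+\eta)\sum|c_i|.$$
The result follows from $|\langle Y,v\rangle|\le\|(K-t)\tilde v\|/R+\sum|c_i|$. $\square$

Both counterexamples first mix the sources in finite blocks, and then tilt the first principal score slightly towards these blocks. The next lemma describes the effect.

**Lemma A.3** *Let $Z_j$ be independent standardised variables with $|\kappa_j|\le M$. Partition $\mathbb N$ into finite blocks, one of which is $\{1\}$, and suppose that $\lambda_i/\lambda_l$ is bounded uniformly over pairs $i,l$ in a common block. Obtain $\{\zeta_i\}$ from $\{Z_i\}$ by an orthogonal transformation within each block, with $\zeta_1=Z_1$. Let $\sum_{i\ge2}e_i^2/\lambda_i<\infty$, and let $\{\xi_i\}$ be the Gram–Schmidt orthonormalisation of*
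$$Z_1+\sum_{i\ge2}e_i\zeta_i,\quad \zeta_2,\quad\zeta_3,\ \dots$$

*(a) The function $X=\sum_i\lambda_i^{1/2}\xi_if_i$ has covariance operator $\Sigma$ and satisfies $X\sim\mathrm{FICM}(\Gamma)$ with sources $Z_j$. The operator $\Gamma$ has a bounded inverse and does not depend on the laws of the sources.*

*(b) Define $P_k^0$, $w^0_{jk}$ and $D_k^0$ with $\zeta_i$ in place of $\xi_i$. Put*
$$\rho_k=\sum_{i>k}e_i\zeta_i,\qquad \eta_k=\|\rho_k\|^2,\qquad v=\frac{Z_1+\rho_k}{(1+\eta_k)^{1/2}}.$$
*Then $P_kZ_1=v/(1+\eta_k)^{1/2}$. Moreover, for large $k$ and uniformly over unit vectors $S\in\mathrm{span}(\zeta_2,\dots,\zeta_k)$,*
$$K_kv=\kappa_1v+P_k^0D_k^0\rho_k+O(\eta_k),\qquad K_kS=P_k^0D_k^0S+\langle D_k^0S,\rho_k\rangle v+O(\eta_k). \tag{7}$$

**Proof:** Let $V_k=Z_1+\rho_k$ and $q_k=\|V_k\|\ge1$. The space $\mathscr L_k$ is the orthogonal sum of $\mathbb RV_k$ and $\mathrm{span}(\zeta_2,\dots,\zeta_k)$, which gives the formula for $P_kZ_1$. It also gives
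$$\xi_1=V_1/q_1,\qquad \xi_i=(q_i\zeta_i-e_iV_i/q_i)/q_{i-1}\quad(i\ge2).$$
The $\xi_i$ and the $\zeta_i$ have the same closed span. Setting $e_1=1$ and using $q_{i-1}^2=q_i^2+e_i^2$, we read off
$$|\langle\xi_i-\zeta_i,\zeta_l\rangle|\le|e_ie_l|\qquad(i,l\ge1). \tag{8}$$

(a) Identify operators on $\mathscr H$ with matrices in the basis $\{f_i\}$. The matrices $O_1=(\langle Z_j,\zeta_l\rangle)_{jl}$ and $O_2=(\langle\zeta_l,\xi_i\rangle)_{li}$ are orthogonal. The matrices $\Sigma^{1/2}O_1^{\pm1}\Sigma^{-1/2}$ are bounded, by the condition on the blocks. By (8), the matrices $\Sigma^{1/2}O_2^{\pm1}\Sigma^{-1/2}-I$ have squared Hilbert–Schmidt norm at most $(\sum_i\lambda_ie_i^2)(\sum_le_l^2/\lambda_l)<\infty$. Therefore $\Gamma=\Sigma^{1/2}O_1O_2\Sigma^{-1/2}$ is bounded with a bounded inverse, and $\Gamma X=\sum_j\lambda_j^{1/2}Z_jf_j$.

(b) Assume $\lambda_{k+1}\le1$. For $j\ge2$,
$$\|P_kZ_j\|^2-\|P_k^0Z_j\|^2=\langle Z_j,v\rangle^2\le\eta_k.$$
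For $i>k$, the vector $\xi_i-\zeta_i$ involves only $Z_1$ and the $\zeta_l$ with $l\ge i$. So (8) gives $|\langle Z_j,\xi_i-\zeta_i\rangle|\le|e_i|\eta_k^{1/2}$, and these differences have $\ell^2$ norm at most $\eta_k$ over $i>k$. It follows that $|w_{jk}-w^0_{jk}|\le3\eta_k$. Also $w^0_{1k}=1$ and $1-\eta_k\le w_{1k}\le1$. Hence $\|D_k-D_k^0\|\le3M\eta_k$.

Finally, $D_k^0$ maps $Z_1$ to $\kappa_1Z_1$ and preserves $Z_1^\perp$, while $P_kY=P_k^0Y+\langle Y,\rho_k\rangle v/q_k$ for $Y\perp Z_1$. As $q_k=1+O(\eta_k)$, we obtain (7). $\square$

**Proof of Theorem 4.1:** For each $r\ge1$, take a group of $N=2^r$ pairs of sources $A_{ri},B_{ri}$, and put
$$S_{ri}=(A_{ri}+B_{ri})/\sqrt2,\qquad T_{ri}=(A_{ri}-B_{ri})/\sqrt2.$$
Write $\mathbf S_r$ and $\mathbf T_r$ for these two lists of length $N$. Let the $\zeta_i$ be, in order,
$$Z_1,\ \mathbf S_1,\ \mathbf S_2,\ \mathbf T_1,\ \mathbf S_3,\ \mathbf T_2,\ \mathbf S_4,\ \mathbf T_3,\ \dots$$
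The positions of $\mathbf S_r$ and $\mathbf T_r$ form the $r$th block and are used to number its sources. They lie in $[2^r,2^{r+3}]$. Set $e_i=\beta_r=2^{-r}\lambda_{2^r}^{1/2}$ at the positions of $\mathbf T_r$, and $e_i=0$ elsewhere. The assumption on $\Sigma$ makes Lemma A.3 applicable.

Given a large $k$, let $r$ be the largest index such that $\mathbf S_r$ lies within the first $k$ positions. Then $\mathbf T_r$ lies entirely beyond them, and $\mathbf T_1,\dots,\mathbf T_{r-2}$ lie within them. Consequently,
$$\eta_k\le\sum_{r'\ge r-1}2^{r'}\beta_{r'}^2=O(N\beta_r^2)=o(\beta_r).$$

The sources $A_{ri}$ and $B_{ri}$ have a common weight $w_i=1/2+o(1)$ in $D_k^0$, which is the same for all $k$ with this $r$. Give them kurtoses $\alpha_i$ and $-1$, respectively. Then
$$D_k^0S_{ri}=\mu_iS_{ri}+\nu_iT_{ri},\qquad \mu_i=w_i(\alpha_i-1)/2,\quad \nu_i=\mu_i+w_i.$$
For large $r$, choose the $\alpha_i$ so that the $\mu_i$ run in equal steps from $1-2R$ to $1+2R$, where $R=\beta_rN^{3/4}\to0$. Then $\alpha_i\to5$ and $\nu_i\to3/2$, uniformly in $i$.

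Assign any distinct kurtoses in $[-2,0]$ to the finitely many remaining groups. Perturb those in each large group $r$ by at most $\beta_r^2$, so that all kurtoses are distinct, and keep the notation $\mu_i,\nu_i$ for the unperturbed values. The model is now separated.

With $\kappa_1=1$, (7) gives
$$K_kv=v+O(\beta_rN^{1/2}),\qquad K_kS_{ri}=\mu_iS_{ri}+\beta_r\nu_iv+o(\beta_r).$$
Lemma 4.2 applies with $L=N$ and $t=z=1$. Hence $|\langle Y,Z_1\rangle|\le|\langle Y,v\rangle|\to0$, uniformly over unit eigenvectors $Y$ of $K_k$. $\square$

For the next two proofs, let $0<s\le1$, $p=2/(2-s)$ and
$$x_r=2^{r(2-s/2)}\lambda_{2^r}^{s/2}.$$
Since $\lambda_k$ is monotone, dyadic grouping shows that (4) converges if and only if $\sum_rx_r^p<\infty$. For $s=1$, the series (4) is $\sum k^2\lambda_k$.

**Proof of Theorems 5.1(a) and 5.3(a):** If (4) converges, Lemma A.2 with $a=1-s/2$ gives
$$\sum_kk^{1-s/2}\epsilon_{jk}^{s/2}<\infty. \tag{9}$$
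For $s=1$, this makes (6) summable. Thus $\sum_k\ell^*_{jk}<\infty$ for almost every $\kappa_j$, which proves Theorem 5.1(a).

For $s<1$, fix $\delta$ and apply Lemma 3.3 with $\gamma=2^{-k}$. By concavity, the $s$th powers of the lengths of its intervals sum to at most
$$Ck^{1-s}\big\{(k\epsilon_{jk}/\delta)^{1/2}+k2^{-k}\big\}^s.$$
This is summable in $k$ by (9). The points covered for infinitely many $k$ therefore form an $\mathcal M^s$-null set. The union of these sets over $\delta=1/2,1/3,\dots$ contains $\mathscr E_j$. $\square$

**Proof of Theorems 5.1(b) and 5.3(b):** Assume $\sum_rx_r^p=\infty$. We build blocks $(2^{r-1},2^r]$ of size $4N$, where $N=N_r=2^{r-3}$, in which clusters of spurious eigenvalues move by a prescribed amount at each step in $k$. Limits are taken as $r\to\infty$, and finitely many $r$ may be discarded at any stage.

*Step 1: choice of scales.* Let $\mathscr R=\{r:x_r\ge x_{r-1}/2\}$. On this set, $\lambda_{2^{r-1}}/\lambda_{2^r}$ is bounded. Off it, $x_r^p\le x_{r-1}^p/2$, so that for every $r_0$,
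$$\tfrac12\sum_{r\le r_0}x_r^p\le x_0^p+\sum_{r\in\mathscr R}x_r^p.$$
Hence $\sum_{\mathscr R}x_r^p=\infty$. By the converse of Hölder's inequality, there are $u_r\ge0$ with $\sum_{\mathscr R}u_r^{2/s}<\infty$ and $\sum_{\mathscr R}x_ru_r=\infty$.

Define $\beta_r\ge0$ by $N\beta_r^2=\lambda_{2^r}u_r^{2/s}$. Put $y_r=N^2\beta_r^s$, which is a constant multiple of $x_ru_r$. Decrease the $\beta_r$ so that $y_r\to0$ while $\sum y_r$ still diverges, and then remove from $\mathscr R$ all $r$ with $y_r<r^{-2}$. We now have
$$\sum_{\mathscr R}N\beta_r^2/\lambda_{2^r}<\infty,\qquad \sum_{\mathscr R}y_r=\infty,\qquad r^{-2}\le y_r\to0.$$
In particular $(rN)^{-2/s}\le\beta_r\le N^{-2/s}$, whence
$$\sum_{r'\in\mathscr R,\ r'\ge r}N_{r'}\beta_{r'}^2=O(N^{-3/s})=o(\beta_r). \tag{10}$$

Choose powers of two $L=L_r\le N$ tending to infinity so slowly that $\sum_{\mathscr R}y_r/L_r=\infty$. Set $R_r=\beta_rL^{3/4}$ and $\Delta_r=R_r^s$. Then
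$$y_r/L\le N^2\Delta_r/L\le y_r,\qquad N\Delta_r\to0,\qquad R_r\le\Delta_r.$$
The lengths $N^2\Delta_r/L$ tend to zero and have infinite sum. We can therefore place intervals $J_r=[z_r,z_r+N^2\Delta_r/L]\subseteq[1,2]$ so that every point of $[1,2]$ lies in infinitely many of them.

*Step 2: the design.* For $r\in\mathscr R$, call the sources in the block $A_i,B_i,B_i',B_i''$, $i\le N$. With $\bar B_i=(B_i+B_i')/\sqrt2$, put
$$S_i=(A_i+\bar B_i)/\sqrt2,\qquad T_i=(A_i-\bar B_i)/\sqrt2.$$
Since $N$ is a power of two, there is an orthogonal matrix $(H_{li})$ with entries $\pm N^{-1/2}$ and positive first row. Let
$$U_l=\sum_iH_{li}\frac{B_i-B_i'}{\sqrt2},\qquad k(l)=2^{r-1}+N+l,\qquad \tau_l=\frac{4N\Delta_r}{1-\theta\lambda_{k(l)}}.$$
For large $r$, we have $\tau_l\in(0,1)$. The $\zeta$'s of the block are the following four lists, in order, each indexed by $l=1,\dots,N$:
$$S_l;\qquad \tau_l^{1/2}U_l+(1-\tau_l)^{1/2}B_l'';\qquad (1-\tau_l)^{1/2}U_l-\tau_l^{1/2}B_l'';\qquad \sum_iH_{li}T_i.$$
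The coefficient $e$ is $N^{1/2}\beta_r$ at the first position of the fourth list, and zero elsewhere in the block. The block thus contributes $\beta_r\sum_iT_i$ to $\sum e_i\zeta_i$.

Every index $i\ge2$ outside these blocks forms a block of its own, with $\zeta_i=Z_i$ and $e_i=0$. By Step 1, Lemma A.3 applies.

*Step 3: the kurtoses.* Consider the levels $k=k(m)$, $0\le m<N$. Because $H_{li}^2=1/N$, all the $A_i$ have the same weight $w_A=1/2+o(1)$ in $D_k^0$, independently of $m$. Likewise, all the $B_i$ and $B_i'$ have the same weight $w_B(m)$, where $w_B(0)=1/4+o(1)$ and
$$w_B(m)-w_B(m-1)=\frac{(1-\theta\lambda_{k(m)})\tau_m}{2N}=2\Delta_r.$$
Give $A_i$ the kurtosis $\alpha_i$, and give all remaining sources except $Z_1$ the kurtosis $-1$. Then
$$D_k^0S_i=\mu_{im}S_i+\nu_{im}T_i,\qquad D_k^0T_i=\nu_{im}S_i+\mu_{im}T_i,$$
where
$$\mu_{im}=\{\alpha_iw_A-w_B(m)\}/2=\mu_{i0}-m\Delta_r,\qquad \nu_{im}=\mu_{im}+w_B(m).$$

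Choose the $\alpha_i$ so that the $\mu_{i0}$ form $N/L$ clusters. The $c$th cluster consists of $L$ points running in equal steps from $z_r+cN\Delta_r-2R_r$ to $z_r+cN\Delta_r+2R_r$. All the $\mu_{im}$ then lie within $o(1)$ of $[1,2]$. For large $r$, it follows that $\nu_{im}\in[1/2,3]$ and $\alpha_i=4\mu_{i0}+1/2+o(1)\in[4.4,8.6]$.

To make the kurtoses distinct, perturb those in block $r$ by at most $\beta_r^2$, and those of the one-point blocks other than $\{1\}$ by at most $1/2$. The model is then separated, and none of our choices has involved $\kappa_1$.

The operator $D_k^0$ preserves the span of each block. Later blocks therefore contribute nothing to $P_k^0D_k^0\rho_k$, and earlier blocks do not appear in $\rho_k$. By (7) and (10), uniformly in $i$, $m$ and $\kappa_1\in[1,2]$,
$$K_kv=\kappa_1v+\beta_r\sum_i\nu_{im}S_i+o(\beta_r),\qquad K_kS_i=\mu_{im}S_i+\beta_r\nu_{im}v+o(\beta_r). \tag{11}$$

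*Step 4: the exceptional set.* At level $k(m)$, the $c$th cluster has centre $z_r+(cN-m)\Delta_r$. As $c$ and $m$ vary, these centres run through the grid
$$\mathscr G_r=\{z_r+u\Delta_r:\ u=1,\dots,N^2/L\}.$$
Suppose that $\kappa_1$ is within $R_r$ of a point of $\mathscr G_r$. At the corresponding level, all other clusters are at distance at least $N\Delta_r-3R_r\ge NR_r/2$ from $\kappa_1$. By (11) and Lemma 4.2, every unit eigenvector at that level has correlation $o(1)$ with $Z_1$. Thus $\limsup_k\ell_{1k}=1$ for all $\kappa_1$ in
$$\mathscr E=\limsup_{r\in\mathscr R}\ \bigcup_{z\in\mathscr G_r}[z-R_r,z+R_r]\subseteq[1,2].$$

The enlarged intervals $[z-R_r^s,z+R_r^s]$, $z\in\mathscr G_r$, cover $J_r$. So every point of $[1,2]$ lies in infinitely many of them. For $s=1$ this says that $\mathscr E=[1,2]$, and Theorem 5.1(b) is proved.

For $s<1$, we use the following case of Theorem 2 of Beresnevich and Velani (2006). *Let a sequence of closed intervals have centres $c_i$ and radii $r_i\to0$. Suppose that almost every real number lies in infinitely many of the intervals $[c_i-r_i^s,c_i+r_i^s]$. Then the set of points lying in infinitely many of the original intervals has infinite $\mathcal M^s$-measure within every non-degenerate interval.*

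Apply this to our intervals, together with the translates of those of block $r$ by all integers of modulus at most $r$. Only finitely many non-trivial translates meet $[5/4,7/4]$. Hence $\mathcal M^s(\mathscr E)=\infty$, which proves Theorem 5.3(b). $\square$

**Proof of Corollary 5.2:** Let $\phi_1=1$ and $\phi_i(x)=\sqrt2\cos\{\pi(i-1)x\}$ for $i\ge2$. Integration by parts and Parseval's identity give $\sum_i\pi^2(i-1)^2\langle X,\phi_i\rangle_{\mathscr H}^2=\|X'\|_{\mathscr H}^2$. By the optimality of principal components,
$$\sum_{i>k}\lambda_i\le\sum_{i>k}E\langle X,\phi_i\rangle_{\mathscr H}^2.$$
Multiplying by $2k-1$ and summing over $k\ge1$ yields $\sum_i(i-1)^2\lambda_i\le\pi^{-2}E\|X'\|_{\mathscr H}^2$. For Brownian motion, $\lambda_k=\{\pi(k-1/2)\}^{-2}$, and the series diverges. $\square$

**Proof of Theorem 6.1:** By the proofs of Theorems 3.1 and 5.1(a), for almost every $\kappa_j$ we have $\ell^*_{jk}\to0$ along a set $\mathscr K$ of the stated kind. For large $k\in\mathscr K$, the operator $F_k$ thus has a unit eigenfunction $h$ with $\langle X,W_{k,0}h\rangle_{\mathscr H}\to Z_j$ in $L^2(P)$. Its eigenvalue is simple, with gap at least $k^{-5/2}$. This includes the gap to the eigenvalue zero, since by Lemma 2.2 the eigenvalue is at least $k+2-M$.

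Put $\omega_n=(n\lambda_k)^{-1/2}d_k^{-1}$, so that (5) reads $k^4\omega_n\to0$. As $E\|X\|_{\mathscr H}^4<\infty$, the sample covariance operator satisfies $\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}=O_P(n^{-1/2})=o_P(d_k)$, where HS denotes the Hilbert–Schmidt norm.

For $\vartheta\in\{0,\theta\}$, let $\varphi(x)$ equal $x^{-1/2}$ for $x\ge\lambda_k-d_k/3$, equal $\vartheta$ for $x\le\lambda_{k+1}+d_k/3$, and be linear in between. Then $W_{k,\vartheta}=\varphi(\Sigma)$ and, with probability tending to one, $\hat W_{k,\vartheta}=\varphi(\hat\Sigma)$. The Lipschitz constant of $\varphi$ is $O(\lambda_k^{-1/2}d_k^{-1})$. Expanding in the eigenbases of $\Sigma$ and $\hat\Sigma$ gives, on that event,
$$\|\hat W_{k,\vartheta}-W_{k,\vartheta}\|\le\mathrm{Lip}(\varphi)\,\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}=O_P(\omega_n).$$

It follows that the vectors $\hat W_{k,\vartheta}(X_i-\bar X)-W_{k,\vartheta}X_i$ have empirical $L^4$ norm $O_P(\omega_n)$. The Marcinkiewicz–Zygmund inequality gives $\sup_iE\xi_i^8<\infty$, and Minkowski's inequality then gives $E\|W_{k,\vartheta}X\|_{\mathscr H}^8=O(k^4)$.

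By Hölder's inequality, replacing the estimated standardised curves in $\hat F_k$ by the true ones changes it by $O_P(k^{3/2}\omega_n)$. The resulting average of independent operators is within $O_P(k^2n^{-1/2})$ of $F_k$ in Hilbert–Schmidt norm. Since $k\lambda_k$ and $d_k$ are bounded,
$$\|\hat F_k-F_k\|=O_P(k^{3/2}\omega_n)=o_P(k^{-5/2}).$$

The $\sin\theta$ theorem now gives one of the $\hat h_i$, say $\hat h$, with $\|\hat h-h\|_{\mathscr H}=o_P(1)$ after a choice of sign. As $\|\Sigma^{1/2}W_{k,0}\|=1$,
$$\|\Sigma^{1/2}(\hat W_{k,0}\hat h-W_{k,0}h)\|_{\mathscr H}\le\lambda_1^{1/2}\|\hat W_{k,0}-W_{k,0}\|+\|\hat h-h\|_{\mathscr H}=o_P(1).$$
The left-hand side is the $L^2$ distance, for a new curve, between the estimated and population components. Hence $\hat\ell_{jk}\to0$ in probability. $\square$
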